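# Privacy Amplification by Iteration under Long-Range Correlations: Sharp Rényi Pufferfish Guarantees for Gaussian Priors via Slowly Varying Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

Privacy amplification by iteration is one of the few tools for analyzing learning algorithms in Pufferfish privacy. Its existing bounds need independent added noise, and they stop decaying once correlations are as large as $t^{-1/2}$ at lag $t$. We find the true worst-case rates in several Gaussian settings.

We first prove a shift reduction lemma for noise that is correlated over time. Consider $T$ gradient steps on convex $\beta$-smooth losses, in dimension at least two, with a fixed step size below $2/\beta$. Under isotropic stationary Gaussian noise with long memory, their privacy is governed by the noise spectrum at frequencies of order $T^{-1/2}$, whereas a plain sum is governed by frequencies of order $T^{-1}$. We obtain the exact asymptotic constant.

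We then let the records themselves act as the noise. Suppose that they enter the updates additively and follow an isotropic stationary Gaussian prior with a regular spectrum and monotone correlations of order $t^{-\gamma}$, $0<\gamma<1$. With no added noise, a record followed by $T$ others has worst-case Rényi Pufferfish loss of exact order $T^{-\gamma(3-\gamma)/(4-2\gamma)}$.

Finally, for contractive updates that are Lipschitz in the record and use independent Gaussian noise, we give an exact formula for the worst-case loss under any Gaussian prior, when the secret only shifts the mean.

## 1. Introduction

Pufferfish privacy (Kifer & Machanavajjhala, 2014) protects secrets against adversaries who know that the data are correlated. It does not compose in general, which makes iterative algorithms hard to analyze. One response is to convert differential privacy (DP) guarantees into Pufferfish guarantees (Song et al., 2017; Bai et al., 2026). Pierquin et al. (2024) proposed another. They introduced Rényi Pufferfish privacy and adapted privacy amplification by iteration (PABI; Feldman et al., 2018), in which only the last iterate is released.

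For a Gaussian prior with nonincreasing correlations $\rho_t\ge0$ and added noise of variance $\sigma^2$, their bound on the loss of the first record has order
$$\frac{1}{\sigma^2T}\Big(\sum_{t<T}\rho_t\Big)^2. \tag{1}$$
If $\rho_t\asymp t^{-\gamma}$, this tends to zero only for $\gamma>1/2$. It is natural to ask whether slower decay really destroys amplification, and what the correct rate is.

Bound (1) counts only the harm done by correlations. They also make the records fluctuate together, which hides the secret. Using data randomness as noise is an established idea (Bhaskar et al., 2011). For stochastic gradient descent (SGD), it has been studied empirically (Hyland & Tople, 2019) and through large-batch approximations (Leemann et al., 2023). Gaussian priors have also been used to calibrate single releases (Yang et al., 2026).

Exploiting it here requires PABI with *dependent* noise. The analyses we know assume independence across steps (Feldman et al., 2018; Balle et al., 2019; Altschuler & Talwar, 2022; Bok et al., 2024). Analyses of correlated noise in DP learning protect the whole trajectory (Kairouz et al., 2021; Choquette-Choo et al., 2024), so they gain nothing from hiding it.

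Our contributions are the following.

- We prove PABI for correlated noise whose log-density has curvature bounded below. The noise need not be Gaussian (Section 3).
- We find the exact constant for isotropic stationary Gaussian noise in three regimes: negative correlation, short memory and long memory. Under long memory, in dimension $d\ge2$, convex losses leak polynomially more than linear ones (Section 4).
- We determine, up to constants and for every step size up to $2/\beta$, the worst-case Pufferfish loss of SGD with no added noise. This is for losses $A_t(w)-\langle w,x\rangle$, $d\ge2$, and isotropic stationary Gaussian priors with monotone correlations and a regular spectrum (Section 5).
- For contractive updates that are Lipschitz in the record, with independent Gaussian noise, we replace (1) by an exact formula. It holds for any Gaussian prior when the secret only shifts the mean (Section 6).

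For the priors of Section 5 with $\rho_t\asymp t^{-\gamma}$, $0<\gamma<1$, the loss of a record followed by $T$ others behaves as follows.

| Setting | Worst-case loss |
|---|---|
| Bound (1), fixed added noise | $O(T^{1-2\gamma})$ |
| Lipschitz contractive updates, fixed added noise | $\Theta(T^{-\gamma/(2-\gamma)})$ |
| Convex losses $A_t(w)-\langle w,x\rangle$, fixed step below $2/\beta$, $d\ge2$, no added noise | $\Theta(T^{-\gamma(3-\gamma)/(4-2\gamma)})$ |
| Plain sum, no added noise | $\Theta(T^{-\gamma})$ |

The main technical idea is that a gradient step cannot turn the gap between two trajectories without shrinking it. A turn by a small angle $\varphi$ costs a fraction of order $\varphi^2$ of its length. The shifts that close the gap therefore vary slowly, and correlated noise hides slowly varying shifts well. Conversely, the gap can turn at speed $T^{-1/2}$ for $T$ steps and lose only a constant factor. All proofs are in the appendix.

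## 2. Rényi Pufferfish Privacy and Correlated Iterations

A Pufferfish framework consists of secrets $\mathcal S$, pairs of secrets $\mathcal Q$ and priors $\Theta$. For $\alpha>1$, the Rényi divergence is $D_\alpha(P,P')=\frac1{\alpha-1}\log\int P^\alpha P'^{\,1-\alpha}$. We apply it to random variables through their laws. Post-processing cannot increase it.

**Definition 2.1** (Rényi Pufferfish privacy, RPP; Pierquin et al., 2024). A mechanism $\mathcal M$ is $(\alpha,\varepsilon)$-RPP if, for every prior in $\Theta$ and every pair in $\mathcal Q$, the two conditional laws of $\mathcal M(X)$ have divergence $D_\alpha$ at most $\varepsilon$.

Until Section 6, we study iterations in Euclidean $\mathbb R^d$ of the form
$$W_t=\psi_t(W_{t-1})+N_t. \tag{2}$$

**Definition 2.2** (Averaged maps). Let $\kappa\in[0,\infty]$. A 1-Lipschitz map $\psi$ is *$\kappa$-averaged* if, for all $w,w'$, the gaps $D=w'-w$ and $D^+=\psi(w')-\psi(w)$ satisfy
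$$|D^+-D|^2\le\kappa\,\big(|D|^2-|D^+|^2\big).$$
For $\kappa=\infty$ this inequality is not required.

This reparametrizes a classical notion (Bauschke & Combettes, 2017). If $A$ is convex and $h$-smooth with $0\le h\le2$, cocoercivity of $\nabla A$ shows that $I-\nabla A$ is $\kappa$-averaged with
$$\kappa=h/(2-h).$$
We call such a map an *$h$-gradient step*. A step of size $\eta$ on a convex $\beta$-smooth loss has $h=\eta\beta$. Projections onto closed convex sets are 1-averaged, and the parameters $\kappa$ add under composition.

A *stationary Gaussian stream* is a centered Gaussian sequence in $\mathbb R^d$ with $\operatorname{Cov}(X_t,X_{t'})=\rho_{t-t'}I_d$, where $\rho_0=1$ and
$$\rho_t=\frac1{2\pi}\int_{-\pi}^{\pi}e^{it\omega}S(\omega)\,d\omega .$$
The even function $S\ge0$ is its spectral density. We write
$$R(n)=\sum_{t=0}^{n-1}\rho_t,\qquad v(n)=\sum_{t,t'=1}^n\rho_{t-t'}.$$
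Thus $v(n)$ is the variance of one coordinate of a sum of $n$ consecutive records.

For a sequence $x$, let $\hat x(\omega)=\sum_tx_te^{-it\omega}$ denote the integrable function with these Fourier coefficients, and set
$$\|x\|_S^2=\frac1{2\pi}\int_{-\pi}^\pi\frac{|\hat x|^2}{S}.$$
The covariance $\Gamma$ of a finite window of the stream satisfies $g^\top\Gamma g=\frac1{2\pi}\int|\hat g|^2S$, so it is invertible. If $\tilde x$ is any extension of $x$ from the window to $\mathbb Z$, completing the square under the integral gives
$$x^\top\Gamma^{-1}x=\sup_g\{2\langle g,x\rangle-g^\top\Gamma g\}\le\|\tilde x\|_S^2. \tag{3}$$

**Running examples.**

- *Example 1 (Short memory).* For $\rho_t=r^{|t|}$ with $0\le r<1$, the density $S$ is continuous and positive.
- *Example 2 (Long memory).* Fractionally integrated noise has $S(\omega)\propto|1-e^{i\omega}|^{-2p}$ with $0<p<1/2$. Its correlations decrease and have order $t^{-\gamma}$, where $\gamma=1-2p$ (Hosking, 1981).

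## 3. Shift Reduction for Correlated Noise

The usual shift reduction lemma pays for each step separately. With correlated noise, we pay for the whole sequence of shifts at once.

Let $Q$ be a positive semidefinite quadratic form. A random vector $N=(N_1,\dots,N_T)$ with Euclidean components is *$Q$-smooth* if it has a positive density $e^{-U}$ with $Q/2-U$ convex. A Gaussian vector is $Q$-smooth for $Q(x)=x^\top\Gamma^{-1}x$, and so is its sum with any independent vector. Invertible linear images of independent Cauchy variables are $Q$-smooth for a suitable $Q$.

A Borel map $c=(c_1,\dots,c_T)$ is *predictable* if $c_t(x)$ depends only on $x_1,\dots,x_{t-1}$.

**Lemma 3.1** (Correlated shift reduction). *If $N$ is $Q$-smooth, $c$ is predictable and $Q(c(x))\le\mu^2$ for all $x$, then*
$$D_\alpha(N+c(N),N)\le\alpha\mu^2/2.$$

The next lemma supplies shifts that vary slowly.

**Lemma 3.2** (Slowly varying shifts). *Let $\psi_1,\dots,\psi_T$ be $\kappa$-averaged and let $|w-w'|\le s$. Let $y_1,\dots,y_T\ge0$ sum to one, with $y_T>0$. There is a predictable $c$ such that, for all $x$, iteration (2) from $w$ with inputs $x+c(x)$ ends at the same point as iteration (2) from $w'$ with inputs $x$. Moreover $c_t=y_te_t$, where*
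$$s\ge|e_1|\ge\dots\ge|e_T|,\qquad |e_{t+1}-e_t|^2\le\kappa\big(|e_t|^2-|e_{t+1}|^2\big). \tag{4}$$

The interpolation behind this lemma is standard (Arnaudon et al., 2006; Feldman et al., 2018; Bok et al., 2024), and shifts of long-memory noise appear in the couplings of Hairer (2005). What we add is the use of the second inequality in (4) to control the spectrum of the shifts. It leads to the time scale
$$\tau=\max\Big\{1,\ \Big\lceil\min\big(T,\sqrt{T/\kappa}\big)\Big\rceil\Big\}. \tag{5}$$

**Theorem 3.3** (PABI for correlated noise). *Let $\psi_1,\dots,\psi_T$ be $\kappa$-averaged. Let $N$ be $Q$-smooth with $Q\le\|\cdot\|_S^2$, where sequences are extended by zero. If two runs of (2) start at distance at most $s$, then*
$$D_\alpha(W_T',W_T)\le\frac{C\alpha s^2}{T\ \operatorname*{ess\,inf}_{|\omega|\le\pi}S(\omega)(1+\tau^2\omega^2)},$$
*where $C$ is an absolute constant.*

## 4. Sharp Amplification Rates

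Let $N$ be a stationary Gaussian stream. Let $\varepsilon_T$ be the supremum of $D_\alpha(W_T',W_T)$ over all $h$-gradient steps $\psi_1,\dots,\psi_T$ and all starting points at distance at most $s$.

**Theorem 4.1** (Sharp amplification). *Fix $h\in[0,2]$ and $d\ge2$, and write $\varepsilon_T=\alpha s^2/(2V_T)$. The following hold uniformly in $\alpha$, $s$ and $d$.*

1. *(Negative correlation.) If $\rho_t\le0$ for all $t\ge1$, then $V_T=v(T)$.*
2. *(Short memory.) If $S$ is continuous and positive, then $V_T\sim T\,S(0)$ for $h<2$, and $V_T\sim T\min S$ for $h=2$.*
3. *(Long memory.) Suppose that $S$ is bounded away from zero and that $S(\omega)\sim S_0|\omega|^{-2p}$ as $\omega\to0$, with $0<p<1/2$. For $0<h<2$,*
$$V_T\sim S_0\,(p\kappa)^{-p}\,T^{1+p}.$$

In case 3, the answer can be written $V_T\sim T\,S(\sqrt{p\kappa/T})$. Linear losses would give $v(T)\asymp T^{1+2p}$, so calibrating to the variance of the summed noise understates the worst-case loss by a factor of order $T^p$. Case 2 shows that the analysis must use more than contractivity. In Example 1, the answers for $h<2$ and $h=2$ differ by the factor $(1+r)^2/(1-r)^2$.

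Our lower bound uses quadratics whose flat direction turns slowly. Dragging a vector by slowly turning projections is a classical device (Aharonov & Vardi, 1980). With one more dimension, a single loss can do the same.

**Proposition 4.2** (One loss suffices). *For $d\ge3$, the lower bounds in Theorems 4.1 and 5.2 remain valid when all steps use the same convex $h$-smooth function. This function and the starting point may depend on $T$, and no bound is imposed on its gradient.*

**Remark 4.3** (DP with correlated noise). For a fixed dataset, one-pass SGD on any smooth convex loss has the form (2), with $N$ the added noise. If the loss is $L$-Lipschitz, changing a record moves the next iterate by at most $s=2\eta L$. Theorem 3.3 and the upper bounds in cases 2 and 3 then apply with $T$ the number of later steps, by taking the earlier shifts to be zero.

## 5. Pufferfish Privacy without Added Noise

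We now consider one-pass SGD on losses $A_t(w)-\langle w,x\rangle$, with $A_t$ convex and $\beta$-smooth. These include regularized mean estimation and smooth exponential-family likelihoods with sufficient statistic $x$. After dividing the iterates by the step size $\eta$, the algorithm is
$$W_t=\psi_t(W_{t-1})+X_t,\qquad -T_0\le t\le T, \tag{6}$$
where the $\psi_t$ are $h$-gradient steps with $h=\eta\beta$. The starting point is fixed and $W_T$ is released.

The prior is a stationary Gaussian stream, and the secrets are $\{X_0=a\}$ and $\{X_0=b\}$. Changing the secret translates *every* record $X_t$ by $\rho_t(b-a)$.

**Assumption 5.1** (Regular prior). The sequence $(\rho_t)_{t\ge0}$ is nonincreasing. There are $K\ge1$ and $0\le\nu<1$ such that, for $0<\omega\le\omega'\le\pi$,
$$K^{-1}S(\omega')\le S(\omega)\le K(\omega'/\omega)^\nu S(\omega').$$

Both running examples satisfy this assumption. With $\tau$ as in (5), define
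$$\ell=\min\{n\ge1:\ nR(n)\ge T\,R(\tau)\}. \tag{7}$$

**Theorem 5.2** (RPP from the records alone). *Under Assumption 5.1, there are constants $C_-,C_+>0$, depending only on $K$ and $\nu$, such that the following hold for all $T\ge1$ and $\alpha>1$.*

1. *For all $d\ge1$, $T_0\ge0$, $\kappa\in[0,\infty]$ and all $\kappa$-averaged maps, iteration (6) is $(\alpha,\varepsilon)$-RPP with*
$$\varepsilon=C_+\,\alpha|a-b|^2\,\frac{R(\ell)}{\ell}.$$
2. *For $d\ge2$, $T_0=0$ and every $h\in[0,2]$, some $h$-gradient steps have loss at least $C_-\,\alpha|a-b|^2R(\ell)/\ell$.*

So in the worst case the last iterate leaks as much as the sum of $\ell$ records. If $\rho_t\asymp t^{-\gamma}$, then $R(n)\asymp n^{1-\gamma}$ and $\ell^{2-\gamma}\asymp T\tau^{1-\gamma}$, which gives the following.

**Corollary 5.3** (Power laws). *Under Assumption 5.1, let $\rho_t\asymp t^{-\gamma}$ with $0<\gamma<1$, and let $d\ge2$. For fixed $h$, the worst-case loss over $h$-gradient steps is of order $\alpha|a-b|^2$ times*
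$$T^{-\gamma}\quad(h=0),\qquad T^{-\frac{\gamma(3-\gamma)}{4-2\gamma}}\quad(0<h<2),\qquad T^{-\frac{\gamma}{2-\gamma}}\quad(h=2).$$

For summable correlations we also obtain the constant.

**Corollary 5.4** (Summable correlations). *Under Assumption 5.1, let $R_\infty=\sum_{t\ge0}\rho_t<\infty$ and $T_0=0$, and fix $h<2$. The worst-case loss over $h$-gradient steps is*
$$(1+o(1))\,\frac{\alpha|a-b|^2}{2T}\cdot\frac{R_\infty^2}{2R_\infty-1}.$$

The price of correlation is therefore linear in $R_\infty$, while it is quadratic in (1).

## 6. General Losses with Added Noise

We now allow any Lipschitz dependence on the record. Let $\sigma>0$, let the $G_t$ be independent standard Gaussian vectors, independent of $X$, and consider
$$W_t=\psi_t(W_{t-1},X_t)+\sigma G_t,\qquad|\psi_t(w,x)-\psi_t(w',x')|\le|w-w'|+|x-x'|. \tag{8}$$
Up to a rescaling of the records, this contains the convex optimization setting of Pierquin et al. (2024).

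**Theorem 6.1** (Exact worst-case loss). *Suppose that, under the two secrets, $(X_1,\dots,X_n)$ is Gaussian with the same covariance $\Gamma$ and with means differing by $m$. In any dimension $d\ge1$, the largest divergence between the two laws of $W_n$, over all iterations (8), equals*
$$\frac\alpha2\ \max_{g\ne0}\ \frac{\langle g,m\rangle^2}{g^\top\Gamma g+\sigma^2\sum_{t=1}^n\max_{j\le t}|g_j|^2}. \tag{9}$$
*It is attained by one-dimensional gradient steps on convex quadratic losses that vary with $t$.*

The matrix $\Gamma$ is arbitrary here. The theorem thus covers nonstationary Gaussian priors, adversaries who know some records, and secrets that are linear statistics of the data.

**Corollary 6.2** (Stationary priors). *Run (8) on records $X_{-T_0},\dots,X_T$ of a stationary Gaussian stream, with $\sigma$ fixed and secrets $\{X_0=a\}$, $\{X_0=b\}$.*

1. *For every spectral density $S$, the worst-case loss tends to zero as $T\to\infty$.*
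2. *Under Assumption 5.1, it is of order $\alpha|a-b|^2R(\ell)/\ell$, where $\ell$ is given by (7) with $\tau=1$. The constants depend only on $K,\nu,\sigma$.*

**Remark 6.3** (Shifts of single records). The general PABI theorem of Pierquin et al. (2024, Section 5) measures shifts between the marginal laws of single records. For dependent records it needs a further hypothesis. Take $\psi(w,x)=w+x$, let $X_1$ be a uniform sign, and let the secret decide whether $X_2=X_1$ or $X_2=-X_1$. All marginal shifts vanish, yet the output laws differ. Their Gaussian bounds, including (1), are unaffected, because there the two conditional laws are translates of each other.

## 7. Conclusion

For stationary Gaussian streams, amplification by iteration survives slowly decaying correlations. With long-memory noise, its rate depends on how fast the updates can turn a direction without contracting it.

Several questions remain. Our matching bounds are Gaussian, and Theorem 5.2 requires the records to enter additively. We also do not know the rate for a single Lipschitz loss that is kept fixed as $T$ grows.

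## Impact Statement

The guarantees of Section 5 assume that the prior is correct and that the adversary does not know the other records. They are not DP guarantees. As in other PABI results, the last records processed receive little amplification.

## A. Shift Reduction for Correlated Noise (Section 3)

### A.1. Proof of Lemma 3.1

For every real $u$, the map $x\mapsto x+uc(x)$ translates each component by a function of the earlier ones. It is therefore a Borel bijection, and it preserves Lebesgue measure by Fubini's theorem. Put $\lambda=\alpha-1$. Changing variables with $u=1$ gives
$$e^{\lambda D_\alpha(N+c(N),N)}=\int e^{-\alpha U(x)+\lambda U(x+c(x))}\,dx.$$
We have $x=\frac\lambda\alpha(x+c)+\frac1\alpha(x-\lambda c)$ and
$$\lambda Q(x+c)+Q(x-\lambda c)-\alpha Q(x)=\alpha\lambda Q(c).$$
Convexity of $Q/2-U$ therefore yields
$$-\alpha U(x)+\lambda U(x+c)\le-U(x-\lambda c)+\alpha\lambda Q(c)/2.$$
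Finally, $\int e^{-U(x-\lambda c(x))}dx=1$ by the case $u=-\lambda$. ∎

### A.2. Proof of Lemma 3.2

Let $Y_t=\sum_{j\ge t}y_j$, so that $Y_1=1$ and $Y_{T+1}=0$. Let $W'$ be the run from $w'$ with inputs $x$. Define the run from $W_0=w$ recursively by
$$e_t=\frac{\psi_t(W'_{t-1})-\psi_t(W_{t-1})}{Y_t},\qquad W_t=\psi_t(W_{t-1})+x_t+y_te_t.$$
Then $c_t=y_te_t$ is predictable, $|e_1|\le s$, and $W_t'-W_t=Y_{t+1}e_t$. In particular $W_T'=W_T$. For $t<T$, apply Definition 2.2 to $\psi_{t+1}$ with $D=Y_{t+1}e_t$ and $D^+=Y_{t+1}e_{t+1}$. This gives (4). ∎

### A.3. Proof of Theorem 3.3

Use Lemma 3.2 with $y_t\propto\min(t,T+1-t)$, and set $y_0=y_{T+1}=0$. Then $y_t\le4/T$ and $|y_{t+1}-y_t|\le4/T^2$. Hence $\sum|c_t|^2\le4s^2/T$.

Set $e_0=e_1$ and $e_{T+1}=e_T$, and write
$$c_{t+1}-c_t=(y_{t+1}-y_t)e_{t+1}+y_t(e_{t+1}-e_t).$$
By (4), $\sum|e_{t+1}-e_t|^2\le\kappa s^2$. We also have $\sum|c_{t+1}-c_t|^2\le4\sum|c_t|^2$. Together these give
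$$\sum_{t\in\mathbb Z}|c_{t+1}-c_t|^2\lesssim\frac{s^2}{T}\min\Big(1,\frac1{T^2}+\frac\kappa T\Big)\lesssim\frac{s^2}{T\tau^2}.$$
Since $|\omega|\le\frac\pi2|1-e^{i\omega}|$ on $[-\pi,\pi]$, Parseval's identity gives $\int|\hat c|^2(1+\tau^2\omega^2)\lesssim s^2/T$. Therefore
$$\|c\|_S^2\lesssim\frac{s^2}{T\operatorname{ess\,inf}S(\omega)(1+\tau^2\omega^2)}. \tag{10}$$
Lemma 3.1 and post-processing conclude the proof. ∎

## B. Sharp Amplification Rates (Section 4)

### B.1. Turning quadratics

Identify a plane of $\mathbb R^d$ with $\mathbb C$, with $1$ pointing in the direction of the shift to be detected. Inner products remain real.

**Lemma B.1.** *Let $g_0=1$ and $g_t=g_{t-1}e^{\lambda_t+i\varphi_t}$, where $0\le\lambda_t\le1$. If $h<2$, assume that*
$$2\lambda_t^2+\varphi_t^2\le2\kappa\lambda_t. \tag{11}$$
*Then there are linear $h$-gradient steps for which*
$$\langle g_T,W_T\rangle=\langle g_0,W_0\rangle+\sum_{t=1}^T\langle g_t,N_t\rangle.$$

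*Proof.* Put $z=g_{t-1}/g_t$. We claim that $|z-1+h/2|\le h/2$. For $h=2$ this says $|z|\le1$. For $h<2$ it is equivalent to $|1-z|^2\le\kappa(1-|z|^2)$. After division by $|z|$, this reads
$$4\sinh^2(\lambda_t/2)+4\sin^2(\varphi_t/2)\le2\kappa\sinh\lambda_t,$$
which follows from (11).

Choose a reflection $F_t$ of the plane with $|z-1+h/2|\,F_tg_t=(z-1+h/2)g_t$. Set
$$M_t=(1-h/2)I+|z-1+h/2|\,F_t$$
on the plane, and $M_t=I$ on its orthogonal complement. This matrix is symmetric with spectrum in $[1-h,1]$, so it is an $h$-gradient step. Since $M_tg_t=g_{t-1}$, we have $\langle g_t,W_t\rangle=\langle g_{t-1},W_{t-1}\rangle+\langle g_t,N_t\rangle$. ∎

The noise term in this lemma has variance $\frac1{2\pi}\int|\hat g|^2S$, where $\hat g$ is the transform of $(g_1,\dots,g_T)$. Two real Gaussians with variance $V$ and means at distance $s$ have divergence $\alpha s^2/(2V)$. By post-processing, $V_T$ is at most this variance.

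### B.2. Proof of Theorem 4.1

**Case 1.** Taking $g\equiv1$ gives $V_T\le v(T)$.

Conversely, $v(n)/n\ge0$ decreases to $1+2\sum_{t\ge1}\rho_t$, so this limit is nonnegative. The row sums of $(\rho_{t-t'})_{t,t'\le T}$ are therefore nonnegative, and the last one is at least $1/2$. Write them as $v(T)y_t$, so that $\sum y_t=1$. Then
$$g^\top\Gamma g=v(T)\sum_ty_t|g_t|^2+\sum_{t<t'}|\rho_{t-t'}|\,|g_t-g_{t'}|^2.$$
For the shifts of Lemma 3.2 with these weights, the variational formula in (3) gives
$$c^\top\Gamma^{-1}c\le\sum_ty_t|e_t|^2/v(T)\le s^2/v(T).$$
Lemma 3.1 gives $V_T\ge v(T)$.

For the upper bounds on $\varepsilon_T$ in cases 2 and 3, we take $y_t=1/T$ and divide $e$ by $s$. By Lemma 3.1 and (3), $1/V_T$ is at most the supremum of $T^{-2}\|e\|_S^2$ over sequences satisfying (4) with $s=1$. Extended by zero, these sequences obey
$$\sum_t|e_t|^2\le T,\qquad\sum_{t\in\mathbb Z}|e_{t+1}-e_t|^2\le\kappa+2. \tag{12}$$

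**Case 2.** Let $h<2$. For each $\delta>0$ there is $C_\delta$ with
$$1/S(\omega)\le(1+\delta)/S(0)+C_\delta|1-e^{i\omega}|^2.$$
By (12), $\|e\|_S^2\le(1+\delta)T/S(0)+C_\delta(\kappa+2)$. For $h=2$, use $\|e\|_S^2\le T/\min S$ instead.

For the lower bounds, take $g_t=e^{it\varphi}$, where $\varphi=0$ if $h<2$ and $\varphi$ minimizes $S$ if $h=2$. By Fejér's theorem, the variance is $(1+o(1))\,T\,S(\varphi)$.

**Case 3, upper bound on $\varepsilon_T$.** For each $\delta>0$ there is $C_\delta$ with
$$1/S(\omega)\le(1+\delta)|1-e^{i\omega}|^{2p}/S_0+C_\delta|1-e^{i\omega}|^2.$$
By (12), it suffices to show that, uniformly in $e$,
$$\mathcal E(e):=\frac1{2\pi}\int|\hat e|^2\,|1-e^{i\omega}|^{2p}\,d\omega\le(1+o(1))(p\kappa)^pT^{1-p}. \tag{13}$$

We use two facts about $\mathcal E$. First, Hölder's inequality gives, for any finitely supported $x$,
$$\mathcal E(x)\le\Big(\sum|x_t|^2\Big)^{1-p}\Big(\sum|x_{t+1}-x_t|^2\Big)^p. \tag{14}$$
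Second, the Fourier coefficient of $|1-e^{i\omega}|^{2p}$ at $n\ge1$ is $-k_n$, with $0<k_n\lesssim n^{-1-2p}$ (Hosking, 1981). This function vanishes at zero, so it equals $\sum_{n\ge1}k_n|1-e^{in\omega}|^2$. Hence
$$\mathcal E(x)=\sum_{t<t'}k_{t'-t}|x_{t'}-x_t|^2. \tag{15}$$

Fix an integer $J$. Since $|e_t|$ is monotone, $\{1,\dots,T\}$ splits into intervals $I_1,\dots,I_J$, possibly empty, with $|e_t|^2\in[(j-1)/J,\,j/J]$ on $I_j$. Let $n_j=|I_j|$.

For $t\in I_j$, we have $\sum_{t'\notin I_j}k_{|t'-t|}\lesssim\operatorname{dist}(t,\mathbb Z\setminus I_j)^{-2p}$. The pairs in (15) that do not lie in a common interval therefore contribute $O(JT^{1-2p})=o(T^{1-p})$.

To bound the pairs inside $I_j$, restrict $e$ to $I_j$ and extend it linearly to zero over $M=\lceil\sqrt T\rceil$ steps on each side. The new sequence has squared norm at most $n_jj/J+2M$. By (4), its squared increments sum to at most $\kappa/J+2/M$. All terms in (15) are nonnegative, so (14) gives
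$$\mathcal E(e)\le\sum_{j=1}^J\Big(\frac{n_jj}J\Big)^{1-p}\Big(\frac\kappa J\Big)^p+o(T^{1-p}).$$
By Hölder's inequality and $\sum n_j=T$, the sum is at most
$$T^{1-p}\Big(\frac\kappa J\sum_{j=1}^J(j/J)^{1/p-1}\Big)^p.$$
As $J\to\infty$, the expression in parentheses tends to $\kappa\int_0^1u^{1/p-1}du=p\kappa$. This proves (13).

**Case 3, lower bound on $\varepsilon_T$.** Fix $J$ and $\delta>0$, and put
$$Z=\sum_{j=1}^Je^{-j\delta/p},\qquad x_j=e^{-j\delta/p}/Z.$$
Split $\{1,\dots,T\}$ into consecutive intervals $I_j$ of lengths $n_j\sim x_jT$. On $I_j$, use Lemma B.1 with growth rate $\lambda_j=\delta/(2n_j)$ and with the angle $\varphi_j>0$ that gives equality in (11). This angle exists for large $T$. Then
$$\varphi_j^2\sim\frac{\kappa\delta}{x_jT},\qquad |g_t|^2\le e^{j\delta}\ \text{ on }I_j.$$

Let $g^j$ be the restriction of $g$ to $I_j$, and let $S_j=S_0\varphi_j^{-2p}\asymp T^p$. We claim that
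$$\int\big(\sqrt S-\sqrt{S_j}\big)^2\,|\hat g^j|^2=o(T^{1+p}). \tag{16}$$
Fix a small $\zeta>0$. The range $|\omega-\varphi_j|\le\zeta\varphi_j$ contributes $O(\zeta^2+o(1))\,T^{1+p}$, by the asymptotics of $S$ and Parseval's identity. Outside this range, summing the geometric series gives
$$|\hat g^j(\omega)|^2\lesssim|\omega-\varphi_j|^{-2}=O_\zeta(T).$$
On that set, $\int S|\hat g^j|^2=O_\zeta(T)$ because $S$ is integrable, and $S_j\int|\hat g^j|^2=O_\zeta(T^{p+1/2})$. Letting $T\to\infty$ and then $\zeta\to0$ proves (16).

Thus $\sqrt S\,\hat g$ differs from $\sum_j\sqrt{S_j}\,\hat g^j$ by $o(T^{(1+p)/2})$ in $L^2$. The $g^j$ have disjoint supports, so Parseval's identity gives
$$V_T\le(1+o(1))\sum_jS_jn_je^{j\delta}=(1+o(1))\,S_0T^{1+p}(\kappa\delta)^{-p}\sum_jx_j^{1+p}e^{j\delta}.$$
The last sum equals $Z^{-p}$. Finally, $\delta Z\to p$ when $J\to\infty$ and then $\delta\to0$. ∎

### B.3. Proof of Proposition 4.2

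The case $h=0$ is immediate, so let $h>0$. All our lower bounds use planar maps $I-hH_t$, with $H_t$ symmetric and spectrum in $[0,1]$. Number them from $t=1$. Rényi divergence is jointly lower semicontinuous under weak convergence (van Erven & Harremoës, 2014). It therefore suffices to approximate these iterations pointwise in their inputs, and we may assume that the spectra lie in $(0,1)$.

We use a third coordinate $z$ as a clock. The numbers $z_t=(1-h/4)^t$ are distinct. By interpolating matrix logarithms, choose a smooth positive definite matrix function $P(z)$ with
$$P(3z_{t-1}/4)=H_t(I-H_t)^{-1}.$$
On $\{|x|\le\delta,\ |z|\le2\}\subset\mathbb R^2\times\mathbb R$, set
$$B(x,z)=\tfrac12x^\top P(z)x+z^2/6,$$
and set $B=+\infty$ elsewhere. Its Hessian at $x=0$ is $\operatorname{diag}(P(z),1/3)$, so $B$ is convex for small $\delta$.

The Moreau envelope $A$ of $B$ is convex and 1-smooth, with $\nabla A=I-\operatorname{prox}_B$. For $|z|\le1$, we have $\operatorname{prox}_B(0,z)=(0,3z/4)$. By the inverse function theorem, $\operatorname{prox}_B$ is smooth near $(0,z)$, with Jacobian $\operatorname{diag}((I+P(3z/4))^{-1},3/4)$ at that point. Hence $I-h\nabla A$ maps $(0,z_{t-1})$ to $(0,z_t)$, with Jacobian $\operatorname{diag}(I-hH_t,\,1-h/4)$.

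Now use the convex $h$-smooth function $hM^2A(\cdot/M)$ at every step, and start the clock at $M$. By the chain rule, as $M\to\infty$ the first two coordinates converge, for every input sequence, to the iteration with maps $I-hH_t$. ∎

## C. Pufferfish Privacy without Added Noise (Section 5)

Implicit constants depend only on $K$ and $\nu$. Write $\Delta=b-a$ and $V=T\,R(\tau)$.

### C.1. Preliminary estimates

The correlations decrease to zero by the Riemann–Lebesgue lemma. So $R$ is nondecreasing, $R(n)/n$ is nonincreasing, and $\rho_n\le R(n)/n$. Monotonicity also gives
$$v(n)/n=\sum_{|t|<n}(1-|t|/n)\rho_t\asymp R(n).$$

The quantity $v(n)/n$ is the average of $S$ against the Fejér kernel. This kernel is $\lesssim\min(n,1/(n\omega^2))$ everywhere and $\gtrsim n$ on $|\omega|\le1/n$. Assumption 5.1 gives $\int_0^\omega S\asymp\omega S(\omega)$, and $S\lesssim S(1/n)$ on $[1/n,\pi]$. Therefore
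$$v(n)/n\asymp R(n)\asymp S(1/n). \tag{17}$$
The same assumption gives
$$\inf_\omega S(\omega)(1+\tau^2\omega^2)\gtrsim S(1/\tau)\asymp R(\tau). \tag{18}$$

Finally, $\tau\le T$, and $nR(n)$ is strictly increasing and grows by a factor at most four when $n$ increases by one. By (7),
$$\tau\le\ell\le T,\qquad V\le\ell R(\ell)\le4V. \tag{19}$$

### C.2. Proof of Theorem 5.2, part 1

We split the effect of the secret into a flat part, which the prior hides directly, and a local part, which the iteration forgets. For an integer $k\ge1$, write $\rho=q+r$, where
$$q_0=0,\qquad q_t=\min(\rho_t,\rho_k)\quad(t\ne0).$$
Then $r\ge0$ is supported on $|t|<k$, and $\sum_tr_t\le2R(k)$.

**The flat part.** On $|\omega|\le1/k$, (17) gives $|\hat q|=|S-\hat r|\le S+2R(k)\lesssim S$. The total variation of the sequence $q$ is $4\rho_k$, so $|\hat q(\omega)|\lesssim\rho_k/|\omega|$ almost everywhere. Hence
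$$\|q\|_S^2\lesssim\int_0^{1/k}S+\frac{\rho_k^2}{R(k)}\int_{1/k}^\pi\frac{(k\omega)^\nu}{\omega^2}\,d\omega\lesssim\frac{R(k)}k+\frac{k\rho_k^2}{R(k)}\lesssim\frac{R(k)}k. \tag{20}$$

**The local part.** Take $k=\lceil\ell/2\rceil$. Compare the runs of (6) on inputs $x+\rho\Delta$ and $x+q\Delta$. Since the maps are 1-Lipschitz, their states at time $k-1$ are within $2R(k)|\Delta|$. Their inputs agree during the remaining $T-k+1\ge T/2$ steps.

Apply Lemma 3.2 to those steps, with the weights of Appendix A.3. We get a predictable $c$, vanishing before time $k$, such that the inputs $x+\rho\Delta$ and $x+q\Delta+c(x)$ give the same output. The scale (5) for $T-k+1$ steps is comparable to $\tau$. By (10) and (18),
$$\|c\|_S^2\lesssim|\Delta|^2R(k)^2/V. \tag{21}$$

**Conclusion.** Let $X$ follow the prior conditioned on $X_0=a$. Then $X+\rho\Delta$ follows the prior conditioned on $X_0=b$.

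The vector $(X_t)_{t\ne0}$ is Gaussian, and its precision matrix is the corresponding principal submatrix of $\Gamma^{-1}$. The shift $q\Delta+c(X)$ is predictable and vanishes at time zero. By (3), its cost in Lemma 3.1 is at most
$$\big(|\Delta|\,\|q\|_S+\|c\|_S\big)^2. \tag{22}$$
By (19)–(21), this is $\lesssim|\Delta|^2R(\ell)/\ell$. Post-processing gives the claim, and the argument is symmetric in $a$ and $b$. ∎

### C.3. Proof of Theorem 5.2, part 2

Here $W_0$ is $X_0$ plus a constant. Under Lemma B.1, the output reveals $\sum_{t=0}^T\langle g_t,X_t\rangle$. Conditioning on $X_0$ can only reduce the variance of this Gaussian statistic. So the loss is at least
$$\frac{\alpha|\Delta|^2}{2}\cdot\frac{\big(\sum_{t=0}^T\rho_t\operatorname{Re}g_t\big)^2}{\frac1{2\pi}\int|\hat g|^2S}, \tag{23}$$
where $\hat g$ now includes $g_0$.

Put $m=10\ell$. If $T\le m$, take $g\equiv1$. The ratio in (23) is then $R(T+1)^2/v(T+1)\gtrsim R(\ell)/\ell$.

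Otherwise $T>10\tau$, so $\kappa/T\ge1/\tau^2\ge2/T^2$. Condition (11) therefore holds for $\lambda=1/T$ and $\varphi=1/\tau$. Take
$$g_t=1\quad(t<m),\qquad g_t=e^{(t-m)(1/T+i/\tau)}\quad(m\le t\le T).$$

The partial sums of the second piece have modulus at most $(1+e)/\sin(1/\tau)\le5\tau$. Summation by parts gives
$$\sum_{t=0}^T\rho_t\operatorname{Re}g_t\ge R(m)-5\tau\rho_m\ge R(m)/2\ge R(\ell)/2.$$

The first piece has variance $v(m)\lesssim V$. For the second piece, we split the integral in two.

- On $|\omega|\ge1/(2\tau)$ we have $S\lesssim R(\tau)$. By Parseval's identity, this range contributes $O(TR(\tau))$.
- On $|\omega|<1/(2\tau)$ the transform is a geometric sum of modulus $O(\tau)$. This range contributes $O(\tau^2\int_0^{1/\tau}S)=O(\tau R(\tau))$.

The total variance is thus $O(V)$. By (19), the ratio in (23) is $\gtrsim R(\ell)^2/V\ge R(\ell)/\ell$. ∎

### C.4. Proof of Corollary 5.4

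The density $S$ has a continuous positive version, with $S(0)=2R_\infty-1$. Taking $g\equiv1$ in (23) gives the lower bound, in any dimension.

For the upper bound, repeat Appendix C.2 with $k=\lceil\delta T\rceil$, for a fixed $\delta\in(0,1)$. Since $\rho$ is monotone and summable, $k\rho_k\to0$. Hence
$$\|q\|_S^2\lesssim k\rho_k^2+\rho_k\sum_{t\ge k}\rho_t=o(1/T).$$
Because $T_0=0$, the gap at time $k-1$ is at most $R_\infty|\Delta|$. Use uniform weights, as in case 2 of Appendix B.2. Then (22) is at most
$$(1+o(1))\frac{|\Delta|^2R_\infty^2}{(1-\delta)\,T\,S(0)}.$$
Let $\delta\to0$. ∎

## D. General Losses with Added Noise (Section 6)

### D.1. Proof of Theorem 6.1

Let $\mu^2$ be the maximum in (9). By homogeneity, it is also the maximum of
$$2\langle g,m\rangle-g^\top\Gamma g-\sigma^2|u|^2$$
over the closed convex cone of pairs $(g,u)$ with $|g_t|\le u_t$ and $u_1\le\dots\le u_n$. A maximizer $(g,u)$ exists because $\sigma>0$. Optimality along its ray gives
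$$\mu^2=\langle g,m\rangle=g^\top\Gamma g+\sigma^2|u|^2. \tag{24}$$

Put $r=m-\Gamma g$. Optimality also gives $\langle r,g'\rangle\le\sigma^2\langle u,u'\rangle$ for every $(g',u')$ in the cone. Take $u_j'=\mathbf 1_{j\ge t}$, and take $g_j'$ of norm $u_j'$ in the direction of $r_j$. This yields
$$\sum_{j\ge t}|r_j|\le\sigma^2\sum_{j\ge t}u_j\qquad\text{for every }t. \tag{25}$$

**Upper bound.** Under one secret, write $X=\mathbb EX+\Gamma^{1/2}Z$ with $Z$ standard Gaussian. Under the other, the data have the law of $X+m$. Let $W'$ use data $X+m$ and noise $\sigma G_t$. Let $W$ use data $X+\Gamma g$ and noise $\sigma G_t+c_t$, where $c_t$ is the projection of
$$\psi_t(W_{t-1}',X_t+m_t)-\psi_t(W_{t-1},X_t+(\Gamma g)_t)$$
onto the ball of radius $\sigma^2u_t$.

The gaps $z_t=|W_t'-W_t|$ satisfy $z_0=0$ and $z_t\le(z_{t-1}+|r_t|-\sigma^2u_t)_+$. By (25),
$$z_n\le\max_t\Big(\sum_{j\ge t}\big(|r_j|-\sigma^2u_j\big)\Big)_+=0.$$
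So $W_n'$ is the output under the first secret after shifting the standard Gaussian vector $(Z,G_1,\dots,G_n)$ by $(\Gamma^{1/2}g,\,c_1/\sigma,\dots,c_n/\sigma)$. This shift is predictable, and its squared norm is at most $\mu^2$ by (24). Lemma 3.1 bounds the loss by $\alpha\mu^2/2$.

**Lower bound.** We may assume that $\mu>0$. Set $u_0=0$ and, in one coordinate,
$$\psi_t(w,x)=\frac{u_{t-1}w+\langle g_t,x\rangle}{u_t},$$
with $\psi_t=0$ when $u_t=0$. These maps satisfy (8), and they are unit gradient steps on convex quadratics. They give
$$u_nW_n=\langle g,X\rangle+\sigma\sum_tu_tG_t.$$
By (24), this Gaussian has variance $\mu^2$ and its two means differ by $\mu^2$. The divergence is $\alpha\mu^2/2$. ∎

### D.2. Proof of Corollary 6.2

For weights $g$, put $u_t=\max_{j\le t}|g_j|$, $L(g)=\sum_t\rho_tg_t$ and $B(g)=\frac1{2\pi}\int|\hat g|^2S$. The variance of $\langle g,X\rangle$ given $X_0$ is $B(g)-|L(g)|^2$. The ratio in (9) is therefore
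$$\frac{\langle L(g),\Delta\rangle^2}{B(g)-|L(g)|^2+\sigma^2|u|^2}. \tag{26}$$
Since $u$ is nondecreasing, $u_k\le|u|/\sqrt{T-k+1}$ for $k\le T$.

**Part 1.** Fix $\delta>0$. Choose $M$ with $\frac1{2\pi}\int_{S>M}S\le\delta^2$. By the Cauchy–Schwarz inequality, the part $S\mathbf 1_{S>M}$ of the spectrum contributes at most $\delta\sqrt{B(g)}$ to $|L(g)|$.

The Fourier coefficients of $S\mathbf 1_{S\le M}$ are bounded by one and square summable. Choose $k$ so that those with $|t|>k$ have $\ell^2$ norm at most $\delta$. Then
$$|L(g)|\le\delta\sqrt{B(g)}+\delta|u|+\frac{(2k+1)|u|}{\sqrt{T-k+1}}.$$
Thus $|L(g)|^2=o(1)\,(B(g)+|u|^2)$ uniformly in $g$, and the maximum of (26) tends to zero.

**Part 2.** Here $\ell R(\ell)\asymp T$. Use the decomposition $\rho=q+r$ of Appendix C.2, with $k=\lceil\ell/2\rceil$. Since $q_0=0$, the Cauchy–Schwarz inequality for the conditional covariance and (3) give
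$$|\langle L(g),\Delta\rangle|\le|\Delta|\Big(\|q\|_S\sqrt{B(g)-|L(g)|^2}+\frac{2R(k)\,|u|}{\sqrt{T/2}}\Big).$$
By (20), the ratio (26) is $\lesssim|\Delta|^2R(\ell)/\ell$.

Conversely, take $g_t=\mathbf 1_{0\le t<\ell}\,\Delta/|\Delta|$. Then (26) is at least
$$\frac{|\Delta|^2R(\ell)^2}{v(\ell)+\sigma^2(T+1)}\gtrsim|\Delta|^2\,\frac{R(\ell)}{\ell}.\qquad∎$$
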